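# An exact finite sample ranking of binary discrimination methods for high dimension low sample size data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear discrimination methods are compared for two spherical Gaussian classes, without asymptotics. The criterion is the angle between the normal vector of the fitted hyperplane and the optimal direction. Whenever the dimension is at least the total sample size minus one, these angles increase in the strict stochastic order along the sequence Mean Difference, Distance Weighted Discrimination, Support Vector Machine, Maximal Data Piling. More generally, the hard margin Support Vector Machine is stochastically the worst of all methods that minimize a convex decreasing margin loss under a ridge penalty or a norm constraint. For hyperplanes through a known center, losses are ordered among themselves by their Arrow–Pratt indices. An open problem of Bolivar-Cime and Marron on Regularized Logistic Regression is also solved.

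*AMS subject classifications:* primary 62H30; secondary 60E15.

*Keywords:* Binary discrimination; Data piling; High dimensional data; Kac–Rice formula; Stochastic order.

## 1. Introduction

This paper is concerned with ranking linear discrimination methods for High Dimension, Low Sample Size (HDLSS) Gaussian data. The main examples are Mean Difference (MD), Distance Weighted Discrimination (DWD), Regularized Logistic Regression (RLR), the hard margin Support Vector Machine (SVM) and Maximal Data Piling (MDP). Marron et al. [14] introduced DWD on the grounds that data piling harms the SVM. Bolivar-Cime and Marron [3], following Hall et al. [7], proved that the normal vectors of MD, DWD, SVM and MDP have the same limiting angle with the optimal direction as the dimension grows. Their simulations with spherical classes nevertheless showed a ranking: MD, then DWD, then SVM, then MDP. They also asked whether their limit theorem holds for RLR, and expected MD to be better than RLR.

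Later work lets the dimension and the sample size grow proportionally. Mignacco et al. [15] characterize the limiting error of ridge penalized convex losses by fixed point equations, and show that the mean direction is asymptotically optimal. Huang and Yang [8] derive such equations by the replica method and solve them numerically to compare DWD, SVM and RLR. For a fixed data set, Carmichael and Marron [4] describe when the SVM coincides with MD or MDP. None of these results orders DWD and SVM at a given dimension and sample size.

We prove that the ranking observed in [3] is exact. It holds for all class sizes, every distance between the means and every quantile of the angle. The comparison with the SVM holds not only for DWD, but for every convex margin loss and every value of the regularization parameter.

The methods are described in Section 2 and the results are stated in Section 3. Section 4 contains a discussion, and Section 5 the proofs.

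## 2. Linear discrimination methods

The training data are $(x_i,w_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,N$. The classes $C_+$ and $C_-$ have sizes $m,n\ge1$ and means $\bar x_+,\bar x_-$. We use the following notation:

- $Z$ is the $N\times d$ matrix with rows $z_i^\top=w_ix_i^\top$;
- $w$ is the vector of labels and $\mathbf 1$ is the vector of ones;
- $\Delta=\{\alpha\in\mathbb R^N:\alpha\ge0,\ \mathbf 1^\top\alpha=1,\ w^\top\alpha=0\}$;
- $\alpha^0\in\Delta$ has entries $1/(2m)$ on $C_+$ and $1/(2n)$ on $C_-$.

All normal vectors have unit length. Those defined in this section are invariant under translations of the data and equivariant under orthogonal maps.

### 2.1. Mean Difference and Maximal Data Piling

Let $u=\bar x_+-\bar x_-=2Z^\top\alpha^0$. Then $v_{MD}=u/\|u\|$.

Let $Q$ project onto the orthogonal complement of the span of the within-class residuals $x_i-\bar x_{w_i}$. For $d\ge N-1$, the MDP normal vector [1] is $v_{MDP}=Qu/\|Qu\|$. Each class projects to a single point on it.

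### 2.2. Support Vector Machine

For $s\in\mathbb R^N$ put
$$g(s)=\min_{\alpha\in\Delta}\alpha^\top s=\tfrac12\Big(\min_{w_i=1}s_i+\min_{w_i=-1}s_i\Big).$$
By the minimax theorem,
$$\kappa:=\max_{\|v\|\le1}g(Zv)=\min_{\alpha\in\Delta}\|Z^\top\alpha\|.\tag{1}$$
The data are linearly separable if and only if $\kappa>0$, and then $v_{SVM}$ is the unique maximizer in (1). Data with a density are almost surely separable when $d\ge N-1$.

### 2.3. Convex margin methods

A *finite loss* is a convex nonincreasing function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)>\inf\ell$.

A nonnegative loss is *regular* if it is $C^2$ with $\ell'<0<\ell''$ on its domain, and is *definable*. The last condition means that its graph is described by a first order formula built from real constants, $+$, $\times$, $<$ and $\exp$. Examples are $\log(1+e^{-r})$, $e^{-r}$ and $r^{-q}$ with $q>0$.

A *barrier loss* is a regular loss on $(0,\infty)$ with $\ell(0+)=\infty$. It is set to $\infty$ for $r\le0$.

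A *convex margin method* uses one loss $\ell_+$ or $\ell_-$ for each class, and solves one of the problems
$$\text{minimize }\ \sum_{i=1}^N\ell_{w_i}(z_i^\top\beta+w_ib)+\frac\tau2\|\beta\|^2,\tag{2}$$
$$\text{minimize }\ \sum_{i=1}^N\ell_{w_i}(z_i^\top\beta+w_ib)\quad\text{subject to }\|\beta\|\le1,\tag{3}$$
over $\beta\in\mathbb R^d$ and $b\in\mathbb R$. In (2), $\tau>0$ and the losses are finite. In (3) they are either both finite and strictly decreasing, or both barrier losses. Other radii in (3) are obtained by rescaling the argument of the losses.

On separable data the solution $\beta$ is unique and nonzero. Indeed, adding a small multiple of the coefficients of a separating hyperplane increases every argument of the losses. This excludes $\beta=0$ in (2) and $\|\beta\|<1$ in (3), and uniqueness follows by convexity. The normal vector is $v=\beta/\|\beta\|$.

DWD is (3) with $\ell_\pm(r)=1/r$. RLR [9] is (2) with the logistic loss. The definition also covers class-weighted DWD [17], generalized DWD [21] and the large-margin unified machines [10].

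## 3. Finite sample results for the normal vectors

Unless stated otherwise, the observations are independent, with
$$x_i\sim N_d(v_d,\sigma_+^2I_d)\ \text{ in }C_+,\qquad x_i\sim N_d(0,\sigma_-^2I_d)\ \text{ in }C_-,\tag{4}$$
where $v_d\ne0$ and $\sigma_\pm>0$. Losses and tuning parameters are nonrandom, but may depend on $d$, $m$, $n$, $\|v_d\|$ and $\sigma_\pm$.

Let $\Theta(v)=\mathrm{Angle}(v,v_d)$. We write $\Theta\preceq\Theta'$ if $\Pr(\Theta\le a)\ge\Pr(\Theta'\le a)$ for all $a$. We write $\Theta\prec\Theta'$ if this inequality is strict for every $a\in(0,\pi)$.

**Theorem 3.1.** *Assume (4) and $N\ge3$, and let $v$ be the normal vector of any convex margin method.*

(a) *If $d\ge N-1$, then*
$$\Theta(v_{MD})\preceq\Theta(v)\preceq\Theta(v_{SVM})\prec\Theta(v_{MDP}).$$
*For regular losses all three relations are strict. In particular*
$$\Theta(v_{MD})\prec\Theta(v_{DWD})\prec\Theta(v_{SVM})\prec\Theta(v_{MDP}),$$
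*and the same holds with RLR in place of DWD, for every $\tau>0$.*

(b) *For barrier losses, and so for DWD, $\Theta(v_{MD})\prec\Theta(v)\prec\Theta(v_{SVM})$ holds for every $d\ge2$, conditionally on separability.*

The two outer comparisons follow from deterministic inequalities between angles with $u$. The comparison with the SVM has no such explanation. For example, if $C_-=\{(-1,0)\}$ and $C_+=\{(1,0),(2,1),(3,-1)\}$, then $v_{SVM}=v_{MD}\ne v_{DWD}$.

The ranking of the angles gives a ranking of classification performance.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1:*

(a) *At each false positive rate in $(0,1)$, the false negative rates of the rules that threshold $v^\top x$ are stochastically ordered in the same way as the angles.*

(b) *If $\sigma_+=\sigma_-$ and each hyperplane is placed through the overall sample mean, then the misclassification probabilities of each class are ordered in the same way.*

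Next we compare losses with each other. For this we take a known center, so that no intercept is fitted. The *Arrow–Pratt index* [16] of a regular loss is $A=-\ell''/\ell'$.

**Theorem 3.2.** *Let $x_i\sim N_d(w_i\mu,\sigma^2I_d)$ be independent, with $\mu\ne0$. Let $\ell_0,\ell_1$ be regular losses, both finite or both barrier, with indices $A_0,A_1$. Let $v^{(j)}$ solve (3) with $b=0$ and $\ell_\pm=\ell_j$. If $A_0\le A_1$ on the domain of the losses, then*
$$\mathrm{Angle}(v^{(0)},\mu)\preceq\mathrm{Angle}(v^{(1)},\mu)\quad\text{for all }d\ge N\ge2,\ \mu\ne0,\ \sigma>0.\tag{5}$$
*Conversely, (5) implies $A_0\le A_1$ on $(0,\infty)$. Thus for barrier losses (5) is equivalent to $A_0\le A_1$.*

In this model the conditional error of the rule $\mathrm{sign}(v^\top x)$ is $\Phi(-v^\top\mu/\sigma)$, where $\Phi$ is the standard normal distribution function. So (5) orders the errors as well. The loss $r^{-q}$ has $A(r)=(q+1)/r$, so its error is stochastically nondecreasing in $q$.

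The last result answers the question on RLR in [3, Section 5], in the model of that paper.

**Proposition 3.1.** *Fix $m$ and $n$. Let the classes be $N_d(v_d,\Sigma_d)$ and $N_d(0,\Sigma_d)$, where $\Sigma_d$ is diagonal with positive, uniformly bounded diagonal entries and $d^{-1}\mathrm{tr}\,\Sigma_d\to\sigma^2>0$. Let $v$ come from any convex margin method, whose losses and tuning may depend on $d$ and on the data. Then $\mathrm{Angle}(v,u)=O_P(d^{-1/2})$. Consequently, if $v_d\ne0$ and $\|v_d\|d^{-1/2}\to c\in[0,\infty]$, then*
$$\mathrm{Angle}(v,v_d)\xrightarrow{P}\arccos\frac{c}{\{(1/m+1/n)\sigma^2+c^2\}^{1/2}},$$
*where the limit is $0$ for $c=\infty$.*

## 4. Discussion

Theorem 3.1 confirms, for spherical Gaussian classes, the claim that motivated DWD. It also shows that the reciprocal distance is not essential, since any convex decreasing loss does at least as well as maximizing the margin. The RLR direction converges to $v_{SVM}$ as $\tau\downarrow0$ [18]. By the theorem, this limit is stochastically worse than every other point of the regularization path, at each sample size in the HDLSS range.

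The proof joins a given method to the SVM by stretching its vector of observation weights and projecting it back onto $\Delta$. The intermediate estimating equations need not come from a convex problem, so their solutions are counted with signs, as in degree theory. The mean velocity of these solutions is computed exactly, and it points away from $v_d$.

The density formula used for this is of Kac–Rice type. Such formulas were used for minimum contrast estimators by Skovgaard [19], and for high dimensional empirical risks in [2,13]. Exact expectations of random adjugates also appear in [5]. The new ingredients are the path of weights and the sign identity (15).

Some limits should be noted. Theorem 3.1 concerns directions and does not rank the fitted intercepts, which can be biased in HDLSS settings [7,17]. It does not cover data dependent tuning. It is a result for spherical classes, and for strongly correlated variables MDP can outperform the other methods [1]. The Naive Bayes rule of [3] is not orthogonally equivariant and is not treated here.

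## 5. Proofs of results

We use the area formula and Stokes' theorem for locally Lipschitz maps [6]. We also use two standard consequences of the o-minimality of the real exponential field; see [22] and [20, Chapters 3 and 7].

- **(D1)** In a definable family of sets, the number of connected components is bounded uniformly in the parameters.
- **(D2)** A definable map on an open set is $C^1$ outside a relatively closed null set.

Derivatives, unique minimizers and compositions of definable functions are definable.

### 5.1. Angles with the mean difference

The first lemma is a standard invariance and reflection argument; see [11,12] for background.

**Lemma 5.1.** *Assume (4) and $d\ge2$. Let $v,v'$ be translation invariant, orthogonally equivariant unit vectors defined on $\{\kappa>0\}$, with $v^\top u\ge v'^\top u$. Then $\Theta(v)\preceq\Theta(v')$ given $\kappa>0$. The order is strict if $v^\top u>v'^\top u$ with positive probability.*

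**Proof.** Put $\gamma=\sigma_+^2/m+\sigma_-^2/n$. The joint law of $u$ and the residuals has density proportional to $\exp(u^\top v_d/\gamma)$ with respect to their law under $v_d=0$. By equivariance, $\Pr(\kappa>0,\Theta(v)\le a)$ does not depend on the direction $e$ of $v_d$. Averaging over $e$ in the unit sphere, this probability is a constant multiple of
$$E_0\Big[1_{\{\kappa>0\}}\int_{\{e:\,e^\top v\ge\cos a\}}\exp(\|v_d\|u^\top e/\gamma)\,de\Big].$$
If $v\ne v'$, let $e\mapsto e^*$ be the reflection exchanging them. It maps $\{e^\top v\ge\cos a>e^\top v'\}$ onto the same set with $v$ and $v'$ interchanged. On the first set,
$$u^\top(e-e^*)=\frac{2\,e^\top(v-v')\;u^\top(v-v')}{\|v-v'\|^2}\ge0.$$
That set has positive measure for $0<a<\pi$, and both claims follow. □

**Lemma 5.2.** *If $Qu\ne0$, then $v^\top u\ge v_{MDP}^\top u$ for the SVM and for every convex margin method.*

**Proof.** For the SVM,
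$$v_{SVM}^\top u\ge2\kappa\ge2g(Zv_{MDP})=v_{MDP}^\top u.\tag{6}$$
Now let $(\beta,b)$ solve (2) or (3), and put $\beta'=\|\beta\|v_{MDP}$. Suppose that $\beta^\top u<\beta'^\top u$. The numbers $z_i^\top\beta'+w_ib'$ are constant on each class. We can choose $b'$ so that, in both classes, this constant exceeds the class mean of $z_i^\top\beta+w_ib$. By monotonicity and Jensen's inequality, $(\beta',b')$ is also a minimizer. This contradicts the uniqueness of $\beta$. □

### 5.2. An identity for paths of weights

In this subsection $d\ge2$, and the $z_i\sim N_d(\mu,\sigma_i^2I_d)$ are independent, with $\mu\ne0$. Put $e=\mu/\|\mu\|$ and $S=\mathrm{diag}(\sigma_i^2)$. The set $\Delta$ may be replaced by the full probability simplex, still with $\kappa=\min_{\alpha\in\Delta}\|Z^\top\alpha\|$.

Let $\Omega\subset\mathbb R^N$ be open. Let $(t,s)\mapsto\alpha=\alpha_t(s)$ be a definable, locally Lipschitz map from $[t_0,t_1]\times\Omega$ to $\Delta$. A unit vector $v$ is a *$t$-solution* for $Z$ if
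$$s=Zv\in\Omega,\qquad Z^\top\alpha_t(s)=\lambda v,\qquad\lambda:=\alpha_t(s)^\top s>0.\tag{7}$$
At a solution, $\lambda=\|Z^\top\alpha\|\ge\kappa$. We assume:

- **(P1)** When $Z$ ranges over a compact subset of $\{\kappa>0\}$, the vectors $s$ of all solutions stay in a compact subset of $\Omega$.
- **(P2)** Almost every $Z$ that has a solution satisfies $\kappa>0$.

Put $M=-\partial\alpha/\partial s$ and $\dot\alpha=\partial\alpha/\partial t$. Let the columns of $U_v$ be an orthonormal basis of $v^\perp$, and put
$$\Xi=ZU_v,\qquad H=\lambda I_{d-1}+\Xi^\top M\Xi.$$
A solution is *simple* if $\alpha_t$ is $C^1$ near $s$ and $\det H\ne0$. For a function $f$ on the unit sphere define
$$L_t(f)=\sum_{v\text{ simple }t\text{-solution}}\mathrm{sgn}(\det H)\,f(v).$$
Finally, put
$$\nu=\mathbf 1-\frac{S\alpha}{\alpha^\top S\alpha},\qquad R=S-\frac{S\alpha\alpha^\top S}{\alpha^\top S\alpha},$$
$$P(x)=\sum_kP_kx^k=\nu^\top\mathrm{adj}(I_N+xMR)\,\dot\alpha,\tag{8}$$
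where adj denotes the adjugate. These are functions of $(t,s)$ only.

**Lemma 5.3.** *Under (P1) and (P2):*

(a) *The number of simple $t$-solutions is bounded uniformly in $(t,Z)$. This also holds for a definable path on $[t_0,\infty)$.*

(b) *$L_{t_1}(1)=L_{t_0}(1)$ almost surely.*

(c) *There is a positive continuous function $\varphi_t(v,s)$ such that, for every $h\in C^1[-1,1]$ and $f(v)=h(v^\top e)$,*
$$EL_{t_1}(f)-EL_{t_0}(f)=\|\mu\|\iiint_{\lambda>0}h'(v^\top e)\{1-(v^\top e)^2\}\,\varphi_t(v,s)\sum_{k=0}^{d-2}\frac{(d-2)!}{(d-2-k)!}\lambda^{d-2-k}P_k\;ds\,dv\,dt.\tag{9}$$

*The polynomial $P$ is unchanged if a multiple of $\alpha$ is added to $\dot\alpha$, or a matrix $\alpha a^\top$ is added to $M$.*

**Proof.** *Step 1: Parametrization of the solutions.* Remove one point from the sphere, and choose $U_v$ smoothly on the rest. For fixed $v$, the map $Z\mapsto(s,\Xi)$ is an isometry, with inverse $Z=sv^\top+\Xi U_v^\top$. The equation in (7) says that $\eta:=\Xi^\top\alpha_t(s)$ vanishes.

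At a solution, move $v$ with velocity $U_v\zeta$, keeping $Z$ and $t$ fixed. Then $s$ has velocity $\Xi\zeta$, and $\eta$ has velocity $-\lambda\zeta-\Xi^\top M\Xi\zeta=-H\zeta$. Hence simple solutions are isolated, and (a) follows from (D1). Where $\alpha$ is jointly $C^1$, a simple solution moves in $t$ with velocity
$$\dot v=U_vH^{-1}\Xi^\top\dot\alpha.\tag{10}$$

Obtain $Y$ from $\Xi$ by subtracting the last row from every row, so that $Y$ has $(N-1)(d-1)$ free entries. Since $\mathbf 1^\top\alpha=1$, the linear map $\Xi\mapsto(Y,\eta)$ has constant determinant $\pm1$. The pairs $(v,Z)$ satisfying (7) are therefore parametrized by
$$Z=\Psi_t(v,s,Y)=sv^\top+(Y-\mathbf 1\alpha^\top Y)U_v^\top,\qquad s\in\Omega,\ \lambda>0.$$

Use surface measure for $v$. The map $(v,Z)\mapsto(v,s,Y,\eta)$ has constant Jacobian $\pm1$. The map $(v,Z)\mapsto(\eta,Z)$ has Jacobian $\det(-H)$ at $\eta=0$. Thus $\Psi_t$ has Jacobian $\det H$, up to a constant sign. This Jacobian is nonzero almost everywhere, because it is a polynomial in $Y$ with value $\lambda^{d-1}$ at $Y=0$.

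For fixed $v$, the variables $s$ and $\Xi$ are independent. Let $\varphi_t(v,s)$ be the density of $Zv$ at $s$, multiplied by the density at $0$ of the Gaussian vector $\Xi^\top\alpha_t(s)$. The area formula gives, for measurable $F\ge0$,
$$E\sum_{v\ t\text{-solution}}F(v,Z)=\iint_{\lambda>0}\varphi_t(v,s)\,E_{v,s}\big[F\,|\det H|\big]\,ds\,dv.\tag{11}$$
Here $E_{v,s}$ refers to the Gaussian law of $\Xi$ conditioned on $\Xi^\top\alpha=0$. The removed point is a $t$-solution with probability zero. By (11) and (D2), for each $t$ all solutions are almost surely simple.

*Step 2: Integrability.* Fix $Z$. The simple solutions at which $\alpha$ is jointly $C^1$ form countably many $C^1$ arcs parametrized by $t$. Sums involving $\dot v$ will run over these solutions. A point of such an arc with $e^\top\dot v\ne0$ and $e^\top v=c$ is isolated in the set
$$\{(t,v):v\text{ is a }t\text{-solution for }Z,\ e^\top v=c\}.$$
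By (D1) this set has at most $K$ isolated points, with $K$ independent of $(Z,c)$. Integrating over $c\in[-1,1]$, the one-dimensional area formula gives
$$\int_{t_0}^{t_1}\sum_v|e^\top\dot v|\,dt\le2K.\tag{12}$$

*Step 3: The signed count.* Let $\chi$ be smooth with compact support in $\{\kappa>0\}$, and let $\omega=\chi\,dZ$. This form has top degree, so it is closed. Let $f$ be $C^1$ and vanish near the removed point.

On the parameter set $\{(t,v,s,Y):\lambda>0\}$, the form $f\,\Psi^*\omega$ has compact support, by (P1) and $\lambda\ge\kappa$. Its exterior derivative is $df\wedge\Psi^*\omega$. At almost every point, $(t,Z)$ are local coordinates whose orientation is $\mathrm{sgn}(\det H)$, up to the constant sign of Step 1. In these coordinates the derivative is $(\nabla f^\top\dot v)\,\chi\,dt\wedge dZ$. Stokes' theorem and the area formula give
$$\int\chi\,\{L_{t_1}(f)-L_{t_0}(f)\}\,dZ=\int\chi\int_{t_0}^{t_1}\sum_v\mathrm{sgn}(\det H)\,\nabla f(v)^\top\dot v\;dt\,dZ.$$

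Neither side depends on the choice of $U_v$. By a partition of unity, the identity holds for all $C^1$ functions on the sphere. Since $\chi$ is arbitrary and (P2) holds, the two integrands agree for almost every $Z$. Taking $f=1$ proves (b).

For $f=h(v^\top e)$, the bound (12) allows us to apply Fubini's theorem and (11). This gives
$$EL_{t_1}(f)-EL_{t_0}(f)=\iiint_{\lambda>0}h'(v^\top e)\,\varphi_t(v,s)\,E_{v,s}\big[e^\top\dot v\,\det H\big]\,ds\,dv\,dt.\tag{13}$$

*Step 4: The Gaussian expectation.* Fix $(t,v,s)$. Choose the basis of $v^\perp$ so that $U_v^\top e=(\varepsilon,0,\dots,0)^\top$, where $\varepsilon^2=1-(v^\top e)^2$. Write $\Xi=(\xi,\Gamma)$, with $\xi$ the first column. Under $E_{v,s}$ the columns are independent, with covariance $R$. The mean of $\xi$ is $\|\mu\|\varepsilon\nu$, and $\Gamma$ has mean zero.

By (10) and Cramer's rule,
$$e^\top\dot v\,\det H=\varepsilon\det\begin{pmatrix}\xi^\top\dot\alpha&\xi^\top M\Gamma\\ \Gamma^\top\dot\alpha&\lambda I_{d-2}+\Gamma^\top M\Gamma\end{pmatrix}.$$
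This is linear in $\xi$, so $\xi$ may be replaced by its mean. Define
$$T(\gamma_1,\dots,\gamma_k)=\det\big[(\nu,\gamma_1,\dots,\gamma_k)^\top(\dot\alpha,M\gamma_1,\dots,M\gamma_k)\big].$$
Expanding in $\lambda$, we get
$$E_{v,s}[e^\top\dot v\det H]=\|\mu\|\varepsilon^2\sum_{k=0}^{d-2}\binom{d-2}k\lambda^{d-2-k}\,ET(\gamma_1,\dots,\gamma_k),$$
where the $\gamma_j$ are independent $N_N(0,R)$.

The function $T$ is symmetric, is a quadratic form in each argument, and vanishes when two arguments coincide. Write $R=BB^\top$, and let $B_{\mathcal J}$ be the columns of $B$ indexed by $\mathcal J$. It follows that
$$ET(\gamma_1,\dots,\gamma_k)=k!\sum_{|\mathcal J|=k}T(B_{\mathcal J}).$$
The same expansion in principal minors, followed by a Schur complement, gives for small $x$
$$\sum_{\mathcal J}x^{|\mathcal J|}T(B_{\mathcal J})=\det\begin{pmatrix}\nu^\top\dot\alpha&x\nu^\top MB\\ B^\top\dot\alpha&I+xB^\top MB\end{pmatrix}=\det(I+xMR)\,\nu^\top(I+xMR)^{-1}\dot\alpha.$$
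The right side is $P(x)$. Hence $ET(\gamma_1,\dots,\gamma_k)=k!P_k$, and (13) becomes (9). The last assertion of the lemma follows from the middle determinant, since $\nu^\top\alpha=0$ and $B^\top\alpha=0$. □

### 5.3. Proof of Theorem 3.1

Translate the data by $-v_d/2$. Then Section 5.2 applies with $\mu=v_d/2$, and $S$ is constant on each class. In Steps 1–5 the losses are regular. For finite losses take $\Omega=\mathbb R^N$ and $d\ge N-1$. For barrier losses take $\Omega=\{g>0\}$ and any $d\ge2$.

*Step 1: The weights of the method.* Fix $s\in\Omega$. For problem (2), let $(\rho,b)$ minimize
$$\sum_i\ell_{w_i}(\rho s_i+w_ib)+\tau\rho^2/2$$
over $\rho\ge0$ and $b\in\mathbb R$. For problem (3), set $\rho=1$ and minimize the sum over $b$. Put
$$\psi_i=-\ell'_{w_i}(\rho s_i+w_ib)>0,\qquad p(s)=\psi/\mathbf 1^\top\psi.$$
Optimality of $b$ gives $w^\top\psi=0$, so $p\in\Delta$.

In problem (2), $\rho$ is the positive part of the unconstrained minimizer, which is $C^1$ in $s$ by the implicit function theorem. The derivative of the criterion at $\rho=0$ shows that $\rho>0$ if and only if $s^\top\alpha^0>0$. In that case $s^\top\psi=\tau\rho$. In both problems, $p$ is definable and locally Lipschitz, and it is $C^1$ where $\rho>0$.

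We claim that, where $\rho>0$,
$$\partial p/\partial s=-G+p\,a^\top+a'p^\top\tag{14}$$
for a symmetric positive semidefinite matrix $G$ and vectors $a,a'$. Let
$$D=\mathrm{diag}\{\ell''_{w_i}(\rho s_i+w_ib)\},\qquad\tilde D=D-\frac{Dww^\top D}{w^\top Dw}.$$
The matrix $\tilde D$ is positive semidefinite. Eliminating $db$ by means of $w^\top d\psi=0$ gives $d\psi=-\tilde D(\rho\,ds+s\,d\rho)$. For (3) this says $\partial\psi/\partial s=-\tilde D$. For (2), differentiating $s^\top\psi=\tau\rho$ gives
$$\frac{\partial\psi}{\partial s}=-\rho\Big(\tilde D-\frac{\tilde Dss^\top\tilde D}{\tau+s^\top\tilde Ds}\Big)-\frac{\tilde Ds\,\psi^\top}{\tau+s^\top\tilde Ds}.$$
The matrix in parentheses is positive semidefinite by the Cauchy–Schwarz inequality. Passing from $\psi$ to $p$ multiplies the derivative by a positive number and adds a term $pa^\top$. This proves (14).

*Step 2: The path.* For $t\ge1$, let $\alpha_t(s)$ be the Euclidean projection of $t\,p(s)$ onto $\Delta$. This map is definable and locally Lipschitz, and $\alpha_1=p$. Explicitly, its entries are
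$$\alpha_i=(tp_i-c_{w_i})_+,$$
where $c_\pm\ge0$ make both class sums equal to $1/2$. Three properties follow.

(i) Within a class, $\alpha_i$ is nonincreasing in $s_i$. Hence $\lambda\le s^\top\alpha^0$, and $\lambda>0$ implies $\rho>0$.

(ii) We have $\alpha_i\le Np_i$. Indeed, within a class $\alpha_i/p_i$ is largest at the largest $p_i$, which is at least $1/(2N)$.

(iii) If $\alpha_i>0$, then $p_i$ is within $1/(2t)$ of the largest entry of $p$ in its class.

Condition (P2) holds for finite losses because $d\ge N-1$. It holds for barrier losses because $g(Zv)>0$ implies $\kappa>0$.

Condition (P1) is immediate for finite losses. For barrier losses, suppose that $s\to s^*$ with $g(s^*)=0$. In each class, the smallest of the positive numbers $s_i+w_ib$ tends to zero, so $\mathbf 1^\top\psi\to\infty$. If $s_i^*$ is not minimal in its class, then $\psi_i$ stays bounded, and $\alpha_i\to0$ by (ii). Therefore $\lambda\to g(s^*)=0$, uniformly in $t\ge1$. Solutions have $\lambda\ge\kappa$, so (P1) holds uniformly in $t\ge1$.

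*Step 3: The two ends.* Let $\kappa>0$. At $t=1$, (7) is exactly the optimality condition of (2) or (3) for $\beta=\rho v$. So the only solution is the normal vector of the method, which we now call $\hat v$. By (14) and $\Xi^\top p=0$, we have $H=\lambda I+\Xi^\top G\Xi$ there, which is positive definite. Thus $L_1(f)=f(\hat v)$. By Lemma 5.3(b), almost surely on $\{\kappa>0\}$ we have $L_t(1)=1$ for all integers $t\ge1$.

Now take $t$-solutions with $t\to\infty$. Pass to a subsequence along which the solutions tend to $v$ and their weights tend to $\alpha$. Then $s=Zv\in\Omega$ by Step 2, and $\alpha^\top s\ge\kappa$. By (i), $s^\top\alpha^0\ge\kappa$, so $\rho(s)>0$.

By (iii), $\alpha$ is supported on the indices that maximize $p_i(s)$ in their class. Since $\ell_\pm''>0$, these indices minimize $s_i$ in their class. Hence $g(Zv)=\alpha^\top s\ge\kappa$, and $v=v_{SVM}$.

So all $t$-solutions converge to $v_{SVM}$. The number of simple ones is uniformly bounded, and their signs sum to one. By bounded convergence, for continuous $f$ and integer $t\to\infty$,
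$$EL_t(f)\longrightarrow E[f(v_{SVM});\,\kappa>0].$$

*Step 4: The sign of $P$.* Consider the set of $(t,s)$ with $\lambda>0$ on which $\alpha$ has a given support $\mathcal A$. Let $V$ be the space of vectors that are supported on $\mathcal A$ and sum to zero in each class. Let $J$ be the orthogonal projection onto $V$. It commutes with $S$.

On this set, $\alpha$ is a constant vector plus
$$y:=J\alpha=tJp.$$
Locally Lipschitz maps have equal derivatives almost everywhere on a set where they coincide. So, almost everywhere on this set, (14) gives
$$\dot\alpha=y/t,\qquad M=tJG-ya^\top-tJa'p^\top.$$

Both $\dot\alpha$ and the range of $M$ lie in $V$. Thus $I+xMR$ preserves $V$ and induces the identity on $\mathbb R^N/V$. Also $J\nu=-Sy/(\alpha^\top S\alpha)$. It follows that
$$P(x)=-\frac{(Sy)^\top\mathrm{adj}(I_V+xMR|_V)\,y}{t\,\alpha^\top S\alpha},$$
with $P=0$ if $V=\{0\}$.

For $z\in V$ we have $Sz\in V$. Therefore
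$$Rz=Sz-\frac{S\alpha}{\alpha^\top S\alpha}(Sy)^\top z,\qquad tp^\top Sz=(Sy)^\top z.$$
Consequently, for some $c,c'\in V$,
$$MR|_V=tJGS|_V+y\,c^\top+c'(Sy)^\top.$$
For any operator $X$ on $V$,
$$(Sy)^\top\mathrm{adj}(X)\,y=-\det\begin{pmatrix}X&y\\(Sy)^\top&0\end{pmatrix}.$$
Row and column operations remove the two rank one terms from this determinant.

The remaining operator $tJGS|_V$ is similar, through $S^{1/2}$, to the positive semidefinite operator $tJS^{1/2}GS^{1/2}|_V$. Let $\theta_j\ge0$ be the eigenvalues of the latter, and let $\tilde y_j$ be the coordinates of $S^{1/2}y$ in an orthonormal eigenbasis. Then
$$P(x)=-\frac1{t\,\alpha^\top S\alpha}\sum_j\tilde y_j^2\prod_{l\ne j}(1+x\theta_l).\tag{15}$$
All coefficients of $P$ are therefore nonpositive, and $P_0=-y^\top Sy/(t\,\alpha^\top S\alpha)$.

*Step 5: Strict comparison with the SVM.* Since $N\ge3$, there is an $s$ with positive entries that is nonconstant on one class. Near this $s$, and for $t>1$ close to $1$, all weights are positive and $y\ne0$. On a small closed ball of such $(t,s)$, the quantity $-\varphi_t(v,s)\lambda^{d-2}P_0$ is bounded below by a positive constant, uniformly in $v$.

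Let $h$ be nondecreasing and $C^1$. Apply (9) on $[1,t_1]$, use (15), and let $t_1\to\infty$. By Step 3,
$$E\big[h(\hat v^\top e)-h(v_{SVM}^\top e);\,\kappa>0\big]\ge c_0\int h'(v^\top e)\{1-(v^\top e)^2\}\,dv,$$
where $c_0>0$ does not depend on $h$. Let $h$ decrease to the indicator of $[\cos a,1]$. For some $c_1>0$ and all $a\in(0,\pi)$ we obtain
$$\Pr(\Theta(\hat v)\le a,\ \kappa>0)-\Pr(\Theta(v_{SVM})\le a,\ \kappa>0)\ge c_1\sin^{d-1}a>0.$$

*Step 6: Arbitrary finite losses.* A finite loss is a locally uniform limit of functions of the form
$$c+\sum_{j=1}^kc_j\log\{1+e^{-a_j(r-r_j)}\},\qquad c\ge0,\quad c_j,a_j>0.$$
To see this, interpolate the loss piecewise linearly and smooth each corner. These functions are regular losses.

The corresponding convex criteria in (2) or (3) converge locally uniformly. The limit criterion has a nonempty compact set of minimizers, all with the same $\beta\ne0$. Hence the normal vectors converge on every separable data set. The relation $\preceq$ is preserved in the limit, so $\Theta(\hat v)\preceq\Theta(v_{SVM})$.

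*Step 7: The outer comparisons.* Since $v_{MD}$ maximizes $v^\top u$ over unit vectors, Lemma 5.1 gives $\Theta(v_{MD})\preceq\Theta(\hat v)$.

For regular losses, $\hat v=v_{MD}$ requires $\Xi^\top\alpha^0=0$, that is, $Y^\top(\alpha^0-p(s))=0$. For almost every $s$ with $\lambda>0$, the vector $\alpha^0-p(s)$ is nonzero and sums to zero. This condition on $Y$ therefore defines a null set. By (11) at $t=1$, the event $\hat v=v_{MD}$ has probability zero, so the order is strict.

Finally, Lemmas 5.1 and 5.2 give $\Theta(v_{SVM})\preceq\Theta(v_{MDP})$. For strictness assume, by symmetry, that $m\ge2$. Put one point of $C_+$ at $2e$, the others at $e$, and all of $C_-$ at $-e$. Then $v_{SVM}^\top u>2\kappa$. By continuity this holds on an open set of data. So the first inequality in (6) is strict with positive probability, and Lemma 5.1 gives the strict order. □

### 5.4. Proof of Corollary 3.1

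At false positive rate $a$, the false negative rate of the direction $v$ is
$$\Phi\Big(-\frac{\|v_d\|\cos\Theta(v)+\sigma_-\Phi^{-1}(a)}{\sigma_+}\Big).$$
If $\sigma_\pm=\sigma$, the overall sample mean is independent of every translation invariant statistic. Given $v$, the error probabilities in (b) are then
$$\Phi\Big(-\frac kN\,\frac{\|v_d\|\cos\Theta(v)}{\sigma(1+1/N)^{1/2}}\Big),$$
with $k=n$ for $C_+$ and $k=m$ for $C_-$. All these expressions increase strictly with $\Theta(v)$. □

### 5.5. Proof of Theorem 3.2

*Sufficiency.* Use Section 5.2 with $\Delta$ the full simplex and $\Omega$ the $N$-th power of the domain of the losses. For $0\le t\le1$ put
$$\psi_t=(-\ell_0')^{1-t}(-\ell_1')^t,\qquad\alpha_i=\psi_t(s_i)\Big/\sum_j\psi_t(s_j).$$
Condition (P2) holds because $d\ge N$. Condition (P1) follows as in Step 2 of Section 5.3, since for barrier losses $\psi_t(r)\to\infty$ as $r\downarrow0$, uniformly in $t$.

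The function $\Lambda=\log(\ell_1'/\ell_0')$ has derivative $A_0-A_1\le0$. Let $A_t=(1-t)A_0+tA_1$. By the last assertion of Lemma 5.3, we may replace $M$ and $\dot\alpha$ by
$$D=\mathrm{diag}\{A_t(s_i)\alpha_i\},\qquad c=(\Lambda(s_i)\alpha_i)_{i=1}^N.$$
At solutions, $H=\lambda I+\Xi^\top D\Xi$ is positive definite. Hence $L_j(f)=f(v^{(j)})$ for $j=0,1$.

Let $\Pi$ project onto $\alpha^\perp$, so that $R=\sigma^2\Pi$ and $\nu=\Pi\mathbf 1$. With $W=(I+x\sigma^2D)^{-1}$, the rank one update formulas give
$$\det(I+xDR)=\frac{\alpha^\top W\alpha}{\|\alpha\|^2\det W},\qquad\Pi(I+xDR)^{-1}=W-\frac{W\alpha\alpha^\top W}{\alpha^\top W\alpha}.$$
By the Cauchy–Binet formula,
$$P(x)=\frac1{\|\alpha\|^2}\sum_{i<j}\alpha_i\alpha_j(\alpha_j-\alpha_i)\{\Lambda(s_i)-\Lambda(s_j)\}\prod_{l\ne i,j}(1+x\sigma^2D_{ll}).$$
Both $\psi_t$ and $\Lambda$ are nonincreasing, so all coefficients are nonpositive. Now (9) gives (5).

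*Necessity.* Take $N=d=2$ and $\|\mu\|=r>0$, and let $v$ come from a loss with index $A$. The vectors $\bar z=(z_1+z_2)/2$ and $\delta=(z_1-z_2)/2$ are independent, and $\delta\sim N_2(0,\sigma^2I/2)$. The optimality condition says that $v$ is a positive multiple of $\bar z+\vartheta\delta$, where
$$\vartheta=\alpha_1-\alpha_2=-\tanh\Big(\frac12\int_{s_2}^{s_1}A\Big),\qquad s_1-s_2=2\delta^\top v.$$
Reflecting $\delta$ in the line spanned by $\bar z$ shows that $E(v\mid\bar z)$ is parallel to $\bar z$. Hence
$$E\cos\mathrm{Angle}(\bar z,\mu)-E\cos\mathrm{Angle}(v,\mu)=E\big[\{1-\cos\mathrm{Angle}(v,\bar z)\}\cos\mathrm{Angle}(\bar z,\mu)\big].\tag{16}$$

Let $\sigma\downarrow0$, holding the standardized noise fixed. Outside an event of probability $o(\sigma^4)$, both $\|z_i-\mu\|\le r/4$. There the $s_i$ lie in $[r/2,2r]$, and the integrand in (16) is at most a constant times $\|\delta\|^4$.

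Let $\delta_1$ and $\delta_2$ be the coordinates of $\delta$ along $\mu$ and orthogonal to it. Then $\vartheta\sim-A(r)\delta_1$, and the integrand is asymptotic to $A(r)^2\delta_1^2\delta_2^2/(2r^2)$. By dominated convergence, (16) is asymptotic to $\sigma^4A(r)^2/(8r^2)$. So (5) forces $A_0(r)\le A_1(r)$. □

### 5.6. Proof of Proposition 3.1

By Lemma 5.2, $\mathrm{Angle}(v,u)\le\mathrm{Angle}(v_{MDP},u)$ for every choice of losses and tuning. The right side is zero if $N=2$.

For $N\ge3$, take orthonormal within-class contrasts. They show that the residuals span the column space of a $d\times(N-2)$ matrix $X$ whose columns are independent $N_d(0,\Sigma_d)$ and independent of $u$. Thus
$$\sin^2\mathrm{Angle}(v_{MDP},u)\le\frac{\|X^\top u\|^2}{\|u\|^2\,\lambda_{\min}(X^\top X)}.$$
We have $E(\|X^\top u\|^2\mid u)\le(N-2)\|\Sigma_d\|\,\|u\|^2$. By Chebyshev's inequality, $X^\top X/d\to\sigma^2I$ in probability. Hence $\mathrm{Angle}(v,u)=O_P(d^{-1/2})$.

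The stated limit holds for $\mathrm{Angle}(u,v_d)$ by [3, Theorem 3.1]. The triangle inequality for angles transfers it to $v$. □
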